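# A DIRECT PROOF OF A STRONG AND WEAK CONVERGENCE THEOREM FOR RESOLVENTS OF ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Iemoto and Takahashi on an iteration of Halpern's and Mann's type. The setting is theirs: a uniformly convex and uniformly smooth real Banach space, an m-accretive operator which has a zero, and summable errors. Under their first set of control conditions, we find the strong limit directly by minimizing a weighted mean of squared distances to the iterates, without Reich's theorem on the resolvent curve. Under their second set, we obtain weak convergence by applying one inequality twice.

*Mathematics Subject Classification*: Primary 47H06, Secondary 47J25.

*Key words and phrases*: m-accretive operator, resolvent, proximal point algorithm, asymptotic center.

## 1. INTRODUCTION

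Consider an m-accretive operator $A\subset E\times E$ on a real Banach space $E$, and suppose that $A^{-1}0\neq\emptyset$. The classical way to approximate a zero of $A$ is the proximal point algorithm
$$x_{n+1}=J_{\lambda_n}x_n, \tag{1}$$
where $x_0=x\in E$, $\lambda_n>0$ and $J_{\lambda_n}=(I+\lambda_nA)^{-1}$. In a Hilbert space, (1) converges weakly to a zero if $\liminf_n\lambda_n>0$ (Rockafellar [18]; see also Brézis and Lions [2]), but it need not converge strongly (Güler [8]). Kamimura and Takahashi [11] combined (1) with the methods of Halpern [9] and Mann [13], and studied the schemes
$$x_{n+1}=\alpha_nx+(1-\alpha_n)J_{\lambda_n}x_n \tag{2}$$
and
$$x_{n+1}=\beta_nx_n+(1-\beta_n)J_{\lambda_n}x_n. \tag{3}$$
Iemoto and Takahashi [10] merged these into
$$x_{n+1}=\alpha_nx+\beta_nx_n+\gamma_nJ_{\lambda_n}x_n+e_n, \tag{4}$$
where $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$ and $\sum_n\|e_n\|<\infty$. For $E$ uniformly convex and uniformly smooth, they proved that (4) converges to a zero of $A$ in two cases. The convergence is strong if $\sum_n\alpha_n=\infty$, $\alpha_n\to0$, $\beta_n\to0$ and $\lambda_n\to\infty$. It is weak if $\sum_n\alpha_n<\infty$, $\limsup_n\beta_n<1$ and $\liminf_n\lambda_n>0$.

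Their proof imports four results: the convergence of $J_rx$ as $r\to\infty$ (Reich [17], Takahashi and Ueda [22]), Browder's demiclosedness principle [3], a lemma on products of nonexpansive mappings (Reich [16], Takahashi and Kim [21]), and an inequality of Xu [23]. The first of these underlies all the proofs of such strong convergence theorems in this class of spaces that we know. One proves that the curve $J_rx$, or its analogue for a nonexpansive mapping, converges, and then compares the iterates with it through a double limit. See Shioji and Takahashi [19], Aoyama and Toyoda [1], who weakened the condition on $\lambda_n$ in (2), and the account of Kohlenbach and Sipoş [12].

In this paper we prove the full theorem of [10] without assuming any of these four results.

For strong convergence we dispense with the curve. We average the functions $\|x_n-\cdot\|^2$ with the weights $\alpha_n$ of the algorithm, and minimize the upper limit of these averages. With these weights, the duality term in the first variation cancels the duality term in the basic estimate for the iterates. A single scalar recursion then shows that the whole sequence converges to the minimizer. No Banach limit, subsequence or fixed point theorem is needed. Minimizing an upper limit of distances goes back to Edelstein [7]. Varying the minimizer toward $x$ is the device applied to the curve in [17, 22] and by Morales [14], and the recursion for our averages resembles Nesterov's estimate sequences [15]. What we believe to be new is the application to the iterates themselves, and the resulting cancellation.

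For weak convergence the underlying ideas are those of Browder [3], Bruck [5] and Reich [16], and our contribution is a shorter arrangement. One inequality shows both that weak subsequential limits are zeros and that they coincide. The errors are absorbed into the mappings, which removes the family of error-free comparison sequences used in [10].

Finally, we recover the convergence of the resolvent curve in the same spaces, and record the application to convex minimization in a Hilbert space.

## 2. PRELIMINARIES

The facts recalled in this section are standard; see [20]. We write $\mathcal N=\{0,1,2,\dots\}$, and use $\to$ and $\rightharpoonup$ for strong and weak convergence. The duality mapping of a real Banach space $E$ is
$$J(u)=\{u^*\in E^*:\langle u,u^*\rangle=\|u\|^2=\|u^*\|^2\}.$$

The space $E$ is uniformly convex if the conditions $\|u_n\|\to r$, $\|v_n\|\to r$ and $\|u_n+v_n\|\to2r$, where $r\ge0$, together imply $u_n-v_n\to0$. Such a space is reflexive. In particular, a continuous convex function $f:E\to\mathbb R$ attains its minimum if $f(u)\to\infty$ as $\|u\|\to\infty$.

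The space $E$ is uniformly smooth if $(\|u+tv\|-\|u\|)/t$ converges as $t\to0$, uniformly for unit vectors $u,v$. In this case $J$ is single-valued and uniformly norm-to-norm continuous on bounded sets. We have
$$\|u+tv\|^2=\langle u+tv,J(u+tv)\rangle\le\tfrac12\|u\|^2+\tfrac12\|u+tv\|^2+t\langle v,J(u+tv)\rangle .$$
Hence, for each bounded set $B\subset E$, there is a function $\omega\geq 0$ with $\omega(t)\to0$ as $t\downarrow0$ such that
$$\|u+tv\|^2\le\|u\|^2+2t\langle v,J(u)\rangle+t\,\omega(t),\qquad u,v\in B,\quad 0<t<1. \tag{5}$$

A mapping $T:E\to E$ is nonexpansive if $\|Tu-Tv\|\le\|u-v\|$ for all $u,v$. A retraction $P$ of $E$ onto a subset is sunny if $P(Pu+r(u-Pu))=Pu$ for all $u\in E$ and $r\ge0$.

An operator $A\subset E\times E$ is accretive if, whenever $a\in Au$ and $b\in Av$, some $j\in J(u-v)$ satisfies $\langle a-b,j\rangle\ge0$. This implies
$$\|u-v\|\le\|u-v+r(a-b)\|,\qquad r>0. \tag{6}$$
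If in addition $I+rA$ is onto for every $r>0$, then $A$ is m-accretive. Its resolvents $J_r=(I+rA)^{-1}$ are then nonexpansive mappings of $E$ into itself with fixed point set $A^{-1}0$, and $(u-J_ru)/r\in AJ_ru$. If $a\in Ay$, then $y=J_1(y+a)$, and so
$$\|v-J_1v\|\le2\|v-y\|+\|a\|,\qquad v\in E. \tag{7}$$

## 3. MAIN THEOREMS

Given an m-accretive operator $A\subset E\times E$, we study the sequence
$$\begin{cases}x_0=x\in E,\\ x_{n+1}=\alpha_nx+\beta_nx_n+\gamma_nJ_{\lambda_n}x_n+e_n,\quad n\in\mathcal N,\end{cases} \tag{8}$$
with $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $\lambda_n>0$ and $e_n\in E$.

We need three elementary lemmas. They are known in substance, from [24], [23] and [3, 5] respectively, and we include their proofs.

**Lemma 3.1.** *Let $\alpha_n\in[0,1]$ and $c_n\ge0$ satisfy $\sum_n\alpha_n=\infty$ and $\sum_nc_n<\infty$, and let $\{b_n\}$ be a bounded real sequence. If real numbers $D_n$ satisfy*
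$$D_{n+1}\le(1-\alpha_n)D_n+\alpha_nb_n+c_n,\qquad n\in\mathcal N,$$
*then $\limsup_nD_n\le\limsup_nb_n$.*

*Proof.* Fix $m$ and put $b=\sup_{i\ge m}b_i$. By induction, for $n>m$,
$$D_n-b\le(D_m-b)\prod_{i=m}^{n-1}(1-\alpha_i)+\sum_{i\ge m}c_i .$$
The product tends to $0$. Let $n\to\infty$ and then $m\to\infty$. ∎

For $0<t\le\frac12$ and $u,v\in E$, put
$$\Delta_t(u,v)=(1-t)\|u\|^2+t\|v\|^2-\|(1-t)u+tv\|^2 .$$
The triangle inequality gives $\Delta_t(u,v)\ge t(1-t)(\|u\|-\|v\|)^2\ge0$.

**Lemma 3.2.** *Let $E$ be uniformly convex and let $0<t\le\frac12$. If $\{u_k\}$ and $\{v_k\}$ are bounded and $\Delta_t(u_k,v_k)\to0$, then $u_k-v_k\to0$.*

*Proof.* It suffices to consider subsequences along which $\|u_k\|$ converges, say to $r$. Then $\|v_k\|\to r$ and $\|(1-t)u_k+tv_k\|\to r$. Since
$$\|(1-t)u_k+tv_k\|\le(1-2t)\|u_k\|+t\|u_k+v_k\|,$$
we get $\|u_k+v_k\|\to2r$, and uniform convexity applies. ∎

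**Lemma 3.3.** *Let $E$ be uniformly convex, let $0<t\le\frac12$, and let $S_k:E\to E$ be nonexpansive. Suppose that $\{u_k\}$ and $\{v_k\}$ are bounded and $\|u_k-v_k\|-\|S_ku_k-S_kv_k\|\to0$. Then $w_k=(1-t)u_k+tv_k$ satisfies*
$$S_kw_k-(1-t)S_ku_k-tS_kv_k\to0 .$$

*Proof.* The vectors $\xi_k=(S_kv_k-S_kw_k)/(1-t)$ and $\eta_k=(S_kw_k-S_ku_k)/t$ have norm at most $\|u_k-v_k\|$. Hence
$$\Delta_t(\xi_k,\eta_k)\le\|u_k-v_k\|^2-\|S_ku_k-S_kv_k\|^2\to0 .$$
By Lemma 3.2, $t(1-t)(\eta_k-\xi_k)\to0$, which is the assertion. ∎

We can now prove the theorem.

**Theorem 3.1** (Iemoto and Takahashi [10, Theorem 3.1]). *Let $E$ be a uniformly convex and uniformly smooth real Banach space, and let $A\subset E\times E$ be m-accretive with $A^{-1}0\ne\emptyset$. Define $\{x_n\}$ by (8), where $\alpha_n+\beta_n+\gamma_n=1$ for all $n$ and $\sum_n\|e_n\|<\infty$.*

(i) *Suppose that*
$$\sum_{n=0}^\infty\alpha_n=\infty,\qquad\alpha_n\to0,\qquad\beta_n\to0,\qquad\lambda_n\to\infty .$$
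*Then $\{x_n\}$ converges strongly to a point $Px\in A^{-1}0$, and the mapping $P$ is a sunny nonexpansive retraction of $E$ onto $A^{-1}0$.*

(ii) *Suppose that*
$$\sum_{n=0}^\infty\alpha_n<\infty,\qquad\limsup_{n\to\infty}\beta_n<1,\qquad\liminf_{n\to\infty}\lambda_n>0 .$$
*Then $\{x_n\}$ converges weakly to a point of $A^{-1}0$.*

*Proof.* Put $Z=A^{-1}0$, $y_n=J_{\lambda_n}x_n$ and $a_n=(x_n-y_n)/\lambda_n\in Ay_n$. For $p\in Z$ we have $\|y_n-p\|\le\|x_n-p\|$ and
$$\|x_{n+1}-p\|\le\alpha_n\|x-p\|+\beta_n\|x_n-p\|+\gamma_n\|y_n-p\|+\|e_n\|. \tag{9}$$
By induction, $\|x_n-p\|\le\|x-p\|+\sum_{i<n}\|e_i\|$. Thus $\{x_n\}$ and $\{y_n\}$ are bounded.

**(i)** Here $a_n\to0$ and $x_{n+1}-y_n=\alpha_n(x-y_n)+\beta_n(x_n-y_n)+e_n\to0$. So (7) gives
$$x_n-J_1x_n\to0. \tag{10}$$
For $p\in Z$, write
$$s_n=\|x_n-p\|^2,\qquad g_n=2\langle x-p,J(x_n-p)\rangle-s_n,\qquad M=2\sup_n\|x_n-p\| .$$
Subtracting $p$ in (8) and pairing with $2J(x_{n+1}-p)$, we get
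$$2s_{n+1}\le2\alpha_n\langle x-p,J(x_{n+1}-p)\rangle+2(1-\alpha_n)\sqrt{s_ns_{n+1}}+M\|e_n\| .$$
Since $2\sqrt{s_ns_{n+1}}\le s_n+s_{n+1}$, this yields
$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_ng_{n+1}+M\|e_n\|. \tag{11}$$

*The candidate for the limit.* For $u\in E$, define $f_0(u)=\|x_0-u\|^2$ and
$$f_{n+1}(u)=(1-\alpha_n)f_n(u)+\alpha_n\|x_{n+1}-u\|^2,\qquad f(u)=\limsup_{n\to\infty}f_n(u). \tag{12}$$
Each $f_n$ is a convex combination of the functions $\|x_k-\cdot\|^2$, and $\{x_k\}$ is bounded. Hence $f$ is convex, is Lipschitz on bounded sets, and tends to $\infty$ as $\|u\|\to\infty$. So $f$ has a minimizer $z$. It is unique: if $u\ne v$, then $\delta=\inf_k\Delta_{1/2}(x_k-u,x_k-v)$ is positive by Lemma 3.2, and
$$f\Big(\frac{u+v}2\Big)\le\frac{f(u)+f(v)}2-\delta .$$
By (10) and nonexpansiveness, $\limsup_n(\|x_n-J_1z\|^2-\|x_n-z\|^2)\le0$. Lemma 3.1, applied to $D_n=f_n(J_1z)-f_n(z)$, now gives $f(J_1z)\le f(z)$. Therefore $J_1z=z$, that is, $z\in Z$.

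*Convergence.* Take $p=z$, and put $z_t=z+t(x-z)$ for $0<t<1$. By (5), with $u=x_n-z$ and $v=z-x$,
$$\|x_n-z_t\|^2-(1-t)s_n\le-tg_n+t\,\omega(t). \tag{13}$$
Now let
$$D_n=ts_n+f_n(z_t)-(1-t)f_n(z).$$
When we estimate $D_{n+1}$ by (11), (12) and (13), the terms $\pm t\alpha_ng_{n+1}$ cancel, and there remains
$$D_{n+1}\le(1-\alpha_n)D_n+\alpha_nt\,\omega(t)+tM\|e_n\| .$$
Lemma 3.1 gives $\limsup_nD_n\le t\,\omega(t)$, and hence
$$\limsup_{n\to\infty}\big(ts_n+f_n(z_t)\big)\le(1-t)f(z)+t\,\omega(t). \tag{14}$$
Both terms on the left are nonnegative. Dropping the first and using $f(z)\le f(z_t)$, we get $f(z)\le\omega(t)$ for all $t$, so $f(z)=0$. Dropping the second, we then get $\limsup_ns_n\le\omega(t)$ for all $t$. Thus $x_n\to z$.

*The retraction.* Write $z=Px$. For any $p\in Z$, Lemma 3.1 applied to (11) gives $\lim_ns_n\le\lim_ng_n$, that is, $\|Px-p\|^2\le\langle x-p,J(Px-p)\rangle$. Equivalently,
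$$\langle x-Px,J(Px-p)\rangle\ge0,\qquad x\in E,\quad p\in Z. \tag{15}$$
The rest is the usual argument (see [4]). For $x\in Z$, the choice $p=x$ gives $Px=x$. For $x,y\in E$, adding (15) for the pairs $(x,Py)$ and $(y,Px)$ gives
$$\|Px-Py\|^2\le\langle x-y,J(Px-Py)\rangle,$$
so $P$ is nonexpansive. If $y=Px+r(x-Px)$ with $r\ge0$, the same two inequalities give
$$\|Py-Px\|^2\le\langle y-Px,J(Py-Px)\rangle=r\langle x-Px,J(Py-Px)\rangle\le0,$$
so $P$ is sunny.

**(ii)** For $p\in Z$, the numbers $c_n(p)=\alpha_n\|x-p\|+\|e_n\|$ are summable, and (9) gives
$$0\le\gamma_n(\|x_n-p\|-\|y_n-p\|)\le\|x_n-p\|-\|x_{n+1}-p\|+c_n(p).$$
So $\|x_n-p\|+\sum_{i\ge n}c_i(p)$ is nonincreasing, and $\lim_n\|x_n-p\|$ exists. Since $\liminf_n\gamma_n>0$, it follows that $\|x_n-p\|-\|y_n-p\|\to0$. By (6) with $r=\lambda_n/2$, we have $\|y_n-p\|\le\|\frac12(x_n+y_n)-p\|$, whence
$$\Delta_{1/2}(x_n-p,y_n-p)\le\tfrac12\big(\|x_n-p\|^2-\|y_n-p\|^2\big)\to0 .$$
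Lemma 3.2 gives $x_n-y_n\to0$. Then $a_n\to0$, and (7) shows that (10) holds in this case too.

*The inequality.* Let $p$ now be a weak subsequential limit of $\{x_n\}$, and let $\{q_k\}$ be any sequence for which $\|q_k-p\|$ has a finite limit $d$. Choose $m_1<m_2<\cdots$ with $|\langle x_{m_k}-p,J(q_k-p)\rangle|\le1/k$. For $0<t\le\frac12$, put
$$w_k=(1-t)q_k+tx_{m_k}.$$
By (5), with $u=q_k-p$ and $v=(x_{m_k}-p)-(q_k-p)$,
$$\limsup_{k\to\infty}\|w_k-p\|^2\le(1-2t)d^2+t\,\omega(t).$$
Letting $t\downarrow0$, we conclude:
$$\text{if }\ \liminf_{k\to\infty}\|w_k-p\|\ge d\ \text{ for every }t\in(0,\tfrac12],\ \text{ then }d=0. \tag{16}$$
We use this for two choices of $\{q_k\}$.

*The point $p$ is a zero.* The sets $C_k=\{v\in E:\|v-J_1v\|\le1/k\}$ decrease and contain $Z$. So $\operatorname{dist}(p,C_k)$ increases to a finite limit $d$. Choose $q_k\in C_k$ with $\|q_k-p\|\to d$. By (10), Lemma 3.3 applies with $S_k=J_1$, $u_k=q_k$ and $v_k=x_{m_k}$, and yields $w_k-J_1w_k\to0$. Thus $\{w_k\}$ lies eventually in each $C_j$, and $\liminf_k\|w_k-p\|\ge d$. By (16), $q_k\to p$. Hence $J_1p=p$, and $p\in Z$.

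*The point $p$ is unique.* Let $q$ be any weak subsequential limit of $\{x_n\}$. By the preceding step, $p,q\in Z$. Take $q_k=q$, so that $d=\|q-p\|$, and choose $n_k>m_k$ with $x_{n_k}\rightharpoonup q$. The mappings
$$U_nv=\alpha_nx+\beta_nv+\gamma_nJ_{\lambda_n}v+e_n,\qquad S_k=U_{n_k-1}\cdots U_{m_k}$$
are nonexpansive, and $S_kx_{m_k}=x_{n_k}$. For $v\in Z$ we have $\|U_nv-v\|\le c_n(v)$, and therefore
$$\|S_kv-v\|\le\sum_{i\ge m_k}c_i(v)\to0 .$$
Since $\lim_n\|x_n-q\|$ exists, Lemma 3.3 applies with $u_k=q$ and $v_k=x_{m_k}$. It gives $S_kw_k-(1-t)q-tx_{n_k}\to0$. Hence $S_kw_k-S_kp\rightharpoonup q-p$, and weak lower semicontinuity of the norm gives
$$d\le\liminf_{k\to\infty}\|S_kw_k-S_kp\|\le\liminf_{k\to\infty}\|w_k-p\| .$$
By (16), $q=p$.

The bounded sequence $\{x_n\}$ in the reflexive space $E$ thus has exactly one weak subsequential limit, which lies in $Z$. So it converges weakly to that point. ∎

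The argument for (i) also gives the convergence of the resolvent curve, which was an ingredient of the earlier proofs. This is a special case of the theorems in [17, 22], which hold in larger classes of spaces.

**Theorem 3.2** ([17]). *Let $E$, $A$ and $P$ be as in Theorem 3.1. Then $J_rx\to Px$ as $r\to\infty$, for every $x\in E$.*

*Proof.* Let $r_n\to\infty$ and put $x_n=J_{r_n}x$. This sequence is bounded, and (10) follows from (7) because $(x-x_n)/r_n\in Ax_n$. For $p\in A^{-1}0$, accretivity gives $\langle x-x_n,J(x_n-p)\rangle\ge0$, that is, $s_n\le g_n$. This is (11) with $\alpha_n=1$ and $e_n=0$.

After (11), the proof of (i) uses only boundedness, (10), (11), $\sum_n\alpha_n=\infty$ and $\sum_n\|e_n\|<\infty$. So $x_n$ converges to a zero $z$ which satisfies (15) in place of $Px$. Adding this inequality for $p=Px$ to (15) for $p=z$ gives $\|z-Px\|^2\le0$. ∎

**Remark 1.** The inequality behind (16) says that a short step from $q_k$ toward a suitable iterate brings one closer to $p$. Steps of this kind are familiar from greedy convex approximation in smooth spaces [6]. The use of the points $(1-t)q+tx_n$ to separate weak subsequential limits is the idea of [5, 16].

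## 4. APPLICATIONS

For completeness, we deduce the application given in [10]. Let $\varphi:H\to(-\infty,\infty]$ be a proper, convex, lower semicontinuous function on a real Hilbert space $H$. Its subdifferential $\partial\varphi$ is m-accretive, the zeros of $\partial\varphi$ are the minimizers of $\varphi$, and its resolvents are given by
$$J_\lambda u=\operatorname*{argmin}_{v\in H}\Big\{\varphi(v)+\frac1{2\lambda}\|v-u\|^2\Big\};$$
see [18]. Allowing an error in each minimization leads to the scheme
$$x_0=x\in H,\qquad\|v_n-J_{\lambda_n}x_n\|\le\delta_n,\qquad x_{n+1}=\alpha_nx+\beta_nx_n+\gamma_nv_n. \tag{17}$$

**Theorem 4.1** ([10]). *Suppose that $\varphi$ has a minimizer. Let $\{x_n\}$ satisfy (17), where $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$, $\lambda_n>0$ and $\sum_n\delta_n<\infty$.*

(i) *Under the conditions of Theorem 3.1 (i), $\{x_n\}$ converges strongly to the minimizer of $\varphi$ nearest to $x$.*

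(ii) *Under the conditions of Theorem 3.1 (ii), $\{x_n\}$ converges weakly to a minimizer of $\varphi$.*

*Proof.* Apply Theorem 3.1 with $A=\partial\varphi$ and $e_n=\gamma_n(v_n-J_{\lambda_n}x_n)$. In $H$ the duality mapping is the identity, so (15) gives $\|x-p\|^2\ge\|x-Px\|^2+\|Px-p\|^2$ for every minimizer $p$. ∎
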